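# Optimal Data Detection in Large MIMO Beyond the LAMA Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LAMA detector of Jeon, Ghods, Maleki, and Studer attains the individually optimal (IO) error rate in large Gaussian MIMO systems while the system ratio stays below a threshold $\beta_\star$. Just above the threshold it stops at a suboptimal fixed point of state evolution, and its error rate jumps. We determine the order of the cost of crossing this threshold. For $K$ transmitters and system ratio $\beta_\star+\delta$, we give a detector that attains the error rate of the optimal fixed point with $\exp(O(\delta^{3/2})K)$ randomly seeded runs of LAMA. Guessing symbols, the standard way past such a threshold, takes $\exp(\Theta(\delta)K)$ runs. We also prove that the power $3/2$ is optimal. Among any $\exp(c\delta^{3/2}K)$ detectors that each use $o(K/\log K)$ adaptive matrix-vector products, none comes close to the optimal error rate. In particular, the exact recovery threshold of QPSK can be exceeded by $\delta$ with a search exponent of exact order $\delta^{3/2}$.

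## I. Introduction

We study the detection of a vector $\mathbf s\in\mathcal O^K$ of constellation symbols from $\mathbf y=\mathbf H\mathbf s+\mathbf n$, where $\mathbf H\in\mathbb C^{M\times K}$ is a known i.i.d. Gaussian matrix and $\mathbf n$ is Gaussian noise. The symbol error rate (SER) is minimized on average by the individually optimal (IO) detector
$$s_\ell^{\rm IO}=\arg\max_{a\in\mathcal O}\ \Pr[s_\ell=a\mid \mathbf y,\mathbf H].$$

Jeon, Ghods, Maleki, and Studer [1] showed that their message passing detector LAMA has IO performance when its state evolution has a single fixed point. At a given noise level this holds until the system ratio $\beta=K/M$ reaches a threshold $\beta_\star$. Without noise, $\beta_\star$ is their exact recovery threshold (ERT) $\beta^{\max}_{\mathcal O}$. Above $\beta_\star$ two more fixed points appear, and LAMA stops at the worst one.

We extend the guarantee of [1] to $\beta=\beta_\star+\delta$ for all small $\delta>0$. Our detector, seeded LAMA (S-LAMA), repeats a randomized trial $\exp(O(\delta^{3/2})K)$ times. A converse shows that this exponent has the optimal order among all searches over runs of matrix-vector detectors.

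The mechanism is as follows. Near the threshold, LAMA linearized at its fixed point has a memory of $L\asymp\delta^{-1/2}$ iterations. We feed a random seed into this linear recursion. If the seed has squared correlation $L^{-3}$ with one instance-dependent direction, then $L$ successive contributions add coherently. The output cancels a fraction $1/L$ of the effective noise, which is enough to pass the unstable fixed point. Such a seed occurs with probability $\exp(-O(K/L^3))$.

### A. Application Examples

*1) Overloaded multi-user MIMO and CDMA.* Our results quantify the search needed to serve $\delta M$ more users than LAMA supports, at the optimal error rate.

*2) Discrete solutions of linear equations.* With vanishing noise, S-LAMA recovers all but a vanishing fraction of the unknowns beyond the ERT. Lattice reduction solves such systems in polynomial time when the noise is exponentially small [17]. Our result allows the noise to vanish arbitrarily slowly.

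### B. Relevant Prior Results

Tanaka [2] and Guo and Verdú [3] derived the IO performance by the replica method. For real-valued systems, the formulas for mutual information and mean-squared error were proved in [4], [5]. State evolution was proved in [6] with the conditioning technique of [7], and non-asymptotic versions appear in [8]–[10]. Papailiopoulos [11] recently obtained polynomial-time block recovery at the maximum-likelihood SNR threshold for square binary systems. None of these works gives a detector that passes $\beta_\star$.

Above the threshold, no first-order method with a bounded number of iterations improves on Bayesian message passing [12], [13]. In the related spiked Wigner model, polynomials of sublinear degree do not improve on it either [14], which suggests that exponential time is necessary. These results do not say how large the exponent is.

On the algorithmic side, sphere decoding has exponential complexity even below the threshold [15]. The best approach we know of near the threshold is to guess symbols and iterate, as in the Maxwell decoder [16]. Enumerating slightly more than $\delta M$ symbols brings the system ratio below $\beta_\star$ and costs $\exp(\Theta(\delta)K)$ runs.

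### C. Contributions

- We attain the error rate of the optimal fixed point above the LAMA threshold with search exponent $O(\delta^{3/2})$ (Theorem 1).
- We prove a matching lower bound $\Omega(\delta^{3/2})$ for all families of detectors with $o(K/\log K)$ matrix-vector products each (Theorem 2).
- We verify our only hypothesis analytically on the whole threshold curve of BPSK and QPSK, including the ERT, and at almost every point of that curve for any constellation (Lemma 1).

### D. Notation

Our $K$ and $M$ are $M_{\rm T}$ and $M_{\rm R}$ in [1]. We write $\langle\mathbf u,\mathbf v\rangle=\mathbf u^{\rm H}\mathbf v$ for vectors and $\langle U,V\rangle=\mathbb E[U^*V]$ for random variables, with norm $\|\cdot\|$ in both cases. Adjoints of operators are marked by $\dagger$. The projections onto a subspace and onto its orthogonal complement are $P$ and $P^\perp$.

"With high probability" (w.h.p.) refers to $K\to\infty$ with $\delta$ fixed. Unless stated otherwise, constants $c,C>0$ depend only on the constellation, the prior, and the threshold pair defined below. They never depend on $\delta$ or on iteration counts.

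### E. Paper Outline

Section II recalls LAMA and develops the form of state evolution that we need. Section III presents S-LAMA, and Section IV states the two main theorems. Section V relates the techniques to prior art, and Section VI concludes. The proofs are in the appendices.

## II. LAMA and State Evolution

### A. System Model and Assumptions

The constellation $\mathcal O\subset\mathbb C$ is finite with at least two points. The symbols are i.i.d. copies of $S$, with $p_a=\Pr[S=a]>0$. The entries of $\mathbf H$ are i.i.d. $\mathcal{CN}(0,1/M)$ and those of $\mathbf n$ are i.i.d. $\mathcal{CN}(0,N_{0,K})$. We let $K/M\to\beta$ and $N_{0,K}\to N_0\ge0$. The SER of a decision vector is its fraction of wrong entries.

Consider the scalar channel $Z=S+\mathcal{CN}(0,\sigma^2)$. Let $\mathsf F(z,\sigma^2)=\mathbb E[S\mid Z=z]$, let $E=S-\mathsf F(Z,\sigma^2)$, and let $\Psi(\sigma^2)=\|E\|^2$. The minimum error probability $P_e(\sigma^2)$ of this channel is continuous and strictly increasing, with $P_e(0)=0$.

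Put $\mathsf G=\mathbb E[|E|^2\mid Z]$ and $\tilde{\mathsf G}=\mathbb E[E^2\mid Z]$. The derivative of $\mathsf F$ in $z$ and the derivative of $\Psi$ (see [18]) are
$$J[\zeta]=\frac{\mathsf G\zeta+\tilde{\mathsf G}\zeta^*}{\sigma^2},\qquad \Psi'(\sigma^2)=\frac{\mathbb E[\mathsf G^2+|\tilde{\mathsf G}|^2]}{\sigma^4}.\tag{1}$$
As a map on $\mathbb R^2$, $J$ is symmetric, positive semidefinite, and bounded. We set
$$b=\beta\Psi(\sigma^2)/\sigma^2,\qquad \lambda=\beta\Psi'(\sigma^2).$$

One LAMA step maps $(\mathbf z,\mathbf r,\sigma^2)$ to
$$\hat{\mathbf s}=\mathsf F(\mathbf z,\sigma^2),\quad \mathbf r^+=\mathbf y-\mathbf H\hat{\mathbf s}+b\,\mathbf r,\quad \mathbf z^+=\hat{\mathbf s}+\mathbf H^{\rm H}\mathbf r^+,\quad \sigma_+^2=N_0+\beta\Psi(\sigma^2).\tag{2}$$
This is the algorithm of [1] with empirical averages replaced by their limits. The first step uses $\hat{\mathbf s}=\mathbb E[S]\mathbf 1$, $\mathbf r=\mathbf 0$, and $\sigma_+^2=N_0+\beta\operatorname{Var}[S]$.

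For $N_0>0$, the analysis also uses the *reference iteration* $(\mathbf z^\circ_j,\mathbf r^\circ_j)$. It differs only in the first step, which uses $\hat{\mathbf s}=\mathbf s$ and $\sigma_+^2=N_0$.

### B. The LAMA Threshold

The fixed points of state evolution are the zeros of $g(\sigma^2)=N_0+\beta\Psi(\sigma^2)-\sigma^2$.

**Definition 1.** We call $(\beta_\star,N_0)$ a *threshold pair* if, for $\beta=\beta_\star$, the function $g$ has exactly two zeros in $[0,\infty)$, with $g'<0$ at the smaller one, and $g'=0$ and $g''<0$ at the larger one $\sigma_\star^2$.

In [1], the minimum recovery threshold is $\beta^{\min}_{\mathcal O}=1/\max\Psi'$, and the ERT is $\beta^{\max}_{\mathcal O}=\min\sigma^2/\Psi(\sigma^2)$. The low-noise optimality region ends at $N_0^{\min}(\beta)$, the least stationary value of $\sigma^2-\beta\Psi(\sigma^2)$. The next lemma is proved in Appendix A.

**Lemma 1.** *For BPSK and QPSK with uniform priors, $(\beta,N_0^{\min}(\beta))$ is a threshold pair for every $\beta\in(\beta^{\min}_{\mathcal O},\beta^{\max}_{\mathcal O}]$. This includes $(\beta^{\max}_{\mathcal O},0)$. For any constellation and prior, it is a threshold pair for almost every $\beta$ in that interval.*

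Fix a threshold pair and let $\beta=\beta_\star+\delta$ with $\delta>0$ small. By Taylor expansion, $g$ has exactly three zeros. They are the optimal fixed point $\sigma_{\rm IO}^2$, an unstable one $\sigma_{\rm U}^2$, and the one $\sigma_{\rm L}^2$ that LAMA reaches. They satisfy
$$\sigma_{\rm U}^2<\sigma_\star^2<\sigma_{\rm L}^2\le\sigma_{\rm U}^2+C\sqrt\delta,\qquad 1-C\sqrt\delta\le\beta\Psi'(\sigma_{\rm L}^2)\le1,\tag{3}$$
and $\sigma_{\rm IO}^2\le\sigma_\star^2-c$. If $N_0=0$, then $\sigma_{\rm IO}^2=0$. The same statements hold when $\beta$ and $N_0$ are both divided by $1-\delta$, and $\sigma^2_{\rm IO}$ then moves by $O(\delta)$.

For small $\delta$, the replica formula [2]–[5] selects $\sigma_{\rm IO}^2$. As in [1], we therefore call $P_e(\sigma_{\rm IO}^2)$ the IO error rate. We do not reprove this identification, and none of our proofs uses it.

### C. State Evolution in Operator Form

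Let $\mathcal H_{\rm T}$ be the $L^2$ space generated by $S$, by $X_0\sim\mathcal{CN}(0,1)$, and by an infinite sequence of $\mathcal{CN}(0,1)$ variables, all independent. Let $\mathcal H_{\rm R}$ be generated likewise by $N\sim\mathcal{CN}(0,N_0)$ and a second such sequence. Fix a linear isometry $\mathsf A$ of $\mathcal H_{\rm T}$ into the closed span of the second sequence. Fix a linear isometry $\mathsf B$ of $\mathcal H_{\rm R}$ into the closed span of the first.

A *program* starts from $\mathbf s$, $\mathbf n$, and an independent $\mathbf x_0\sim\mathcal{CN}(\mathbf 0,\mathbf I_K)$. It applies a fixed finite sequence of operations. Each operation is a product with $\mathbf H$ or $\mathbf H^{\rm H}$, or an entrywise continuous function of earlier vectors with at most linear growth. We assign a random variable to each vector by starting from $S,N,X_0$, applying the same entrywise functions, and substituting
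$$\mathbf H\ \mapsto\ \sqrt\beta\,\mathsf A+\beta\,\mathsf B^\dagger,\qquad \mathbf H^{\rm H}\ \mapsto\ \mathsf B+\beta^{-1/2}\mathsf A^\dagger.\tag{4}$$

**Lemma 2.** *The joint empirical distribution of the length-$K$ vectors of a program converges in probability, in Wasserstein-2 distance, to the law of their variables. The same holds for the length-$M$ vectors. If $V$ and $U$ are variables of a program, then so are $\mathsf AV$ and $\mathsf BU$.*

The proof is in Appendix B. Scalars computed continuously from empirical inner products may also be used in a program, since they can be replaced by their limits.

Call $(Z,R)$ *consistent* if $Z=S+\mathsf BR$. Then $Z$ is the output of the scalar channel with $\sigma^2=\|R\|^2$. Appendix C proves the following.

**Lemma 3.**

1. *A LAMA step maps a consistent pair with $\sigma^2=\|R\|^2>0$ to a consistent pair with $R^+=N+\sqrt\beta\,\mathsf AE$.*
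2. *The LAMA variables converge in $L^2$ to a consistent fixed point with $\|R\|^2=\sigma_{\rm L}^2$.*
3. *Let $N_0>0$, and let $(Z,R)$ arise from any consistent pair by at least $j$ steps. Then $\|R-R_j^\circ\|^2=\|R\|^2-\|R_j^\circ\|^2$. The reference variables converge to a consistent fixed point with variance $\sigma_{\rm IO}^2$.*

## III. S-LAMA: Seeded Large-MIMO Detection

### A. One Trial

**Algorithm 1 (Trial).** Let $(\mathbf z,\mathbf r)$ be the state of LAMA after $n$ steps. Evaluate $b$, $\lambda$, and the entrywise derivative $J$ of $\mathsf F$ at $\mathbf z$, all with $\sigma^2=\sigma_{\rm L}^2$. Set
$$L=\lfloor c_1\delta^{-1/2}\rfloor,\qquad \theta=c_2/L,\qquad \omega_t=\min(t,L)\,\lambda^{t-1}/L^2 .$$

1. Draw a seed $\boldsymbol\zeta_0\sim\mathcal{CN}(\mathbf 0,\mathbf I_K)$ and set $\boldsymbol\rho_0=\mathbf 0$.
2. For $t=0,\dots,2L-2$, compute
$$\boldsymbol\rho_{t+1}=P_{\mathbf r}^\perp\big(b\boldsymbol\rho_t-\mathbf HJ[\boldsymbol\zeta_t]\big)+\omega_{t+1}\mathbf r,\qquad \boldsymbol\zeta_{t+1}=J[\boldsymbol\zeta_t]+\mathbf H^{\rm H}\boldsymbol\rho_{t+1}.\tag{5}$$
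3. Set $\mathbf z'=\mathbf z-\theta\sum_{t=L}^{2L-1}\boldsymbol\zeta_t$ and $\mathbf r'=\mathbf r-\theta\sum_{t=L}^{2L-1}\boldsymbol\rho_t$.
4. Run $n'$ LAMA steps from $(\mathbf z',\mathbf r',\|\mathbf r'\|^2/M)$. Output the last estimate $\hat{\mathbf s}$.

### B. A Rare Seed Passes the Unstable Fixed Point

The next lemma is the core of the construction. A shift of the seed with energy $L^{-3}$ lowers the effective noise by order $L^{-1}$. The proof is in Appendix D.

**Lemma 4.** *There are constants $c_1,c_2$ such that the following holds for all small $\delta$. Start the trial from the fixed point of Lemma 3(2). There is $W\in\mathcal H_{\rm T}$ with $\|W\|^2\le CL^{-3}$ such that, for the seed $X_0+W$, the pair $(Z',R')$ is consistent and*
$$0<\|R'\|^2\le\sigma_{\rm L}^2-c/L<\sigma_{\rm U}^2 .$$

Write $\mathcal D(\hat{\mathbf s})=N_{0,K}+\|\mathbf s-\hat{\mathbf s}\|^2/M$. A change of measure, carried out in Appendix E, turns Lemma 4 into a success probability.

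**Lemma 5.** *Let $\epsilon>0$ and let $j$ be large. There are $n,n'$ such that, w.h.p. over $(\mathbf H,\mathbf s,\mathbf n)$, a trial has conditional probability at least $\exp(-C\delta^{3/2}K)$ of producing an output with*

- *$\mathcal D(\hat{\mathbf s})\le\sigma_{\rm IO}^2+\epsilon$, and*
- *$\|\hat{\mathbf s}-\mathsf F(\mathbf z_j^\circ,\sigma_{\rm IO}^2)\|^2\le\epsilon K$, if $N_0>0$.*

*The constant $C$ does not depend on $\epsilon$ or $j$.*

Lemmas 4 and 5 also hold for the parameters $(\beta,N_0)/(1-\delta)$, with the corresponding fixed points.

### C. Selection and Polishing

**Algorithm 2 (S-LAMA).**

1. Set aside $m=\lceil\delta M\rceil$ receive antennas. After rescaling, the others form a system with parameters $(\beta,N_0)/(1-\delta)$.
2. Run $\lceil\exp(C_0\delta^{3/2}K)\rceil$ independent trials on this reduced system.
3. Keep the output $\hat{\mathbf s}$ with the smallest residual on the $m$ antennas set aside.
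4. If $N_0=0$, round $\hat{\mathbf s}$ to $\mathcal O^K$ and stop.
5. Otherwise, *polish* $\hat{\mathbf s}$ on the full system, with $\mathsf F$ and $b$ evaluated at $\sigma_{\rm IO}^2$. Start from $\mathbf r^0=(\mathbf y-\mathbf H\hat{\mathbf s})/(1-b)$ and $\mathbf z^0=\hat{\mathbf s}+\mathbf H^{\rm H}\mathbf r^0$. For $t<k$, compute
$$\begin{aligned}\mathbf r^{t+1}&=\mathbf r^t+(P^\perp_{\mathbf r^0}+\mu P_{\mathbf r^0})\big(\mathbf y-\mathbf H\mathsf F(\mathbf z^t)-(1-b)\mathbf r^t\big),\\ \mathbf z^{t+1}&=\mathsf F(\mathbf z^t)+\mathbf H^{\rm H}\mathbf r^{t+1}.\end{aligned}\tag{6}$$
Output the scalar maximum a posteriori decisions from $\mathbf z^k$ at variance $\sigma_{\rm IO}^2$.

The recursion (6) is LAMA with frozen parameters and with damping $\mu$ in a single direction. It is needed because the selected trial is one of exponentially many, so state evolution does not apply to it.

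**Definition 2.** A *detector with budget $T$* sees $\mathbf y$ and accesses $\mathbf H$ only through at most $T$ adaptively chosen products $\mathbf H\mathbf v$ or $\mathbf H^{\rm H}\mathbf u$. It may use randomness and unlimited computation.

Each trial has a budget that does not depend on $K$. Appendix F shows that polishing works for exponentially many such detectors at once.

**Lemma 6.** *Let $N_0>0$. There are constants $\mu,\nu,c>0$ with the following property. Let $\epsilon>0$, let $j$ and $k$ be large, and take at most $e^{cK}$ detectors with a common bounded budget. Then, w.h.p., every output with $\|\hat{\mathbf s}-\mathsf F(\mathbf z^\circ_j,\sigma^2_{\rm IO})\|\le\nu\sqrt K$ is polished to a vector with $\|\mathbf z^k-\mathbf z^\circ_j\|\le\epsilon\sqrt K$.*

## IV. Optimality of S-LAMA

### A. IO Performance Above the Threshold

**Theorem 1.** *Let $(\beta_\star,N_0)$ be a threshold pair. There are $\delta_0,C_0>0$ such that the following holds for $\beta=\beta_\star+\delta$ with $0<\delta<\delta_0$. For every $\epsilon>0$ there are iteration counts $n,n',k$, independent of $K$, for which S-LAMA satisfies*
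$$\mathrm{SER}\le P_e(\sigma_{\rm IO}^2)+\epsilon\qquad\text{w.h.p.}$$
*It uses $O(K^2)\exp(C_0\delta^{3/2}K)$ arithmetic operations and $O(K^2)$ memory.*

The proof is in Appendix H. Neither $\delta_0$ nor $C_0$ depends on $\epsilon$. Letting the iteration counts grow slowly with $K$ therefore gives $\mathrm{SER}\le P_e(\sigma_{\rm IO}^2)+o(1)$ with the same exponent. At the same parameters, the SER of LAMA tends to $P_e(\sigma^2_{\rm L})>P_e(\sigma_\star^2)$.

### B. The Power 3/2 Cannot Be Improved

The converse rests on the following barrier, proved in Appendix G.

**Lemma 7.** *Assume $N_{0,K}\ge K^{-O(1)}$. For each $\Gamma$ there is a constant $C_\Gamma$ with the following property. Let $0\le\tau_-<1/\sigma_{\rm L}^2<\tau_+\le\Gamma$ and $u\in(0,1]$ satisfy*
$$g(1/\tau_+)>C_\Gamma\big(u\sqrt{\tau_+-\tau_-}+u^2\big).\tag{7}$$
*Take at most $e^{u^2K}$ detectors with budget $T=o(K/\log K)$. Then, w.h.p., all their outputs satisfy $\mathcal D(\hat{\mathbf s})\ge1/\tau_+$, and all outputs in $\mathcal O^K$ satisfy $\mathrm{SER}\ge P_e(1/\tau_+)-C_\Gamma u$.*

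**Theorem 2.** *Let $(\beta_\star,N_0)$ be a threshold pair and assume $N_{0,K}\ge K^{-O(1)}$. There are $\delta_0,c_0,C>0$ such that the following holds for $\beta=\beta_\star+\delta$ with $0<\delta<\delta_0$. Take any family of at most $\exp(c_0\delta^{3/2}K)$ detectors with budget $o(K/\log K)$. Then, w.h.p., every member has*
$$\mathrm{SER}\ge P_e(\sigma_\star^2)-C\delta^{3/4}.$$

The proof is in Appendix I. For small $\delta$, this bound exceeds $P_e(\sigma_{\rm IO}^2)$ by a constant. Some lower bound on the noise is necessary, because one exact noiseless measurement determines $\mathbf s$.

S-LAMA returns the output of one member of such a family, namely one trial followed by polishing or rounding. Theorems 1 and 2 thus show that the smallest family achieving IO performance has size $\exp(\Theta(\delta^{3/2})K)$. Equivalently, a helper who knows $(\mathbf H,\mathbf s,\mathbf n)$ must send $\Theta(\delta^{3/2}K)$ bits to a matrix-vector detector.

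### C. Beyond the Exact Recovery Threshold

Lemma 1 and the two theorems give the following.

**Corollary 1.** *Consider uniform BPSK or QPSK with $\beta=\beta^{\max}_{\mathcal O}+\delta$, where $\delta>0$ is small, and let $N_{0,K}\to0$. Then S-LAMA achieves $\mathrm{SER}\to0$ with $\exp(O(\delta^{3/2})K)$ trials. If $N_{0,K}\ge K^{-O(1)}$, every family of detectors with budget $o(K/\log K)$ that achieves this has $\exp(\Omega(\delta^{3/2})K)$ members.*

## V. S-LAMA and Prior Art

It is classical in statistical physics that a mean-field free-energy barrier grows with the power $3/2$ of the distance to a spinodal point. That scaling suggests our exponent, but it gives neither a detector nor a converse.

Lemma 2 is a complex-valued version of known limit theorems [6], [7], [19]. It is written with the creation and annihilation operators familiar from free probability. The nested covariances in Lemma 3 are a known feature of Bayesian message passing; see, for example, [20]. Lemma 6 plays the role that local convexity of the TAP free energy plays in [21].

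The orthogonalization of queries in Lemma 7 follows the idea of [13], and related Gaussian couplings appear in [9], [10]. To our knowledge, the new ingredients are the coherent seed of Lemma 4 and the factor $\sqrt{\tau_+-\tau_-}$ in (7). Without that factor, the converse would give only $\delta^2$.

## VI. Conclusions

We have shown that IO performance remains attainable at distance $\delta$ above the LAMA threshold with a search exponent of order $\delta^{3/2}$. This order is optimal for searches over matrix-vector detectors.

The running time is still exponential for fixed $\delta$, and our constants $c_0$ and $C_0$ do not match. Theorem 2 does not cover algorithms that process all of $\mathbf H$ jointly. Finding the sharp constant, and allowing $\delta$ to vanish polynomially in $K$, are open problems.

## Appendix A: Proof of Lemma 1

Let $\varphi(\sigma^2)=\sigma^2-\beta\Psi(\sigma^2)$. The function $\Psi'$ is smooth and positive on $(0,\infty)$. By (1) it vanishes at both ends, since $\mathsf G$ is bounded and $\Psi$ is exponentially small near zero. So $\varphi$ starts at zero with slope one and tends to infinity. It has stationary points when $\beta>\beta^{\min}_{\mathcal O}$, and $\varphi\ge0$ when $\beta\le\beta^{\max}_{\mathcal O}$.

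Suppose that all stationary points are nondegenerate and that the least stationary value is attained once. The first stationary point is then a maximum, and the least value is attained at a local minimum. Hence $g=N_0^{\min}(\beta)-\varphi$ satisfies Definition 1.

By Sard's theorem, the stationary points are nondegenerate and finite in number for an open set of $\beta$ of full measure. On this set they move smoothly with $\beta$. The stationary values have the distinct derivatives $-\Psi(\sigma_i^2)$, so two of them coincide only at isolated $\beta$. This proves the general claim.

For unit-energy QPSK, let $\tau=1/\sigma^2$ and $\xi\sim\mathcal N(0,1)$. Formula (1) and a Gaussian shift give
$$\Psi'(\sigma^2)=\tau^2\,\mathbb E\operatorname{sech}^4(\tau+\sqrt\tau\xi)=\tau^2e^{-\tau/2}\,\mathbb E\operatorname{sech}^3(\sqrt\tau\xi).$$
With $\tau=e^x$, the last expectation is proportional to $\int\operatorname{sech}^3(e^{x/2+v})\exp(v-e^{2v}/2)\,dv$. The integrand is log-concave in $(x,v)$, and marginals of log-concave functions are log-concave [22]. Because of the factor $e^{-\tau/2}$, the function $\log\Psi'$ is strictly concave in $x$.

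For $\beta>\beta^{\min}_{\mathcal O}$, the equation $\beta\Psi'=1$ therefore has exactly two solutions, both simple. They are one maximum and one minimum of $\varphi$, as required. BPSK differs only by a rescaling of $\sigma^2$. ∎

## Appendix B: Proof of Lemma 2

We use the standard conditioning fact [6], [7]. Suppose $\mathbf H$ has been multiplied adaptively by vectors spanning $\mathcal V$, and $\mathbf H^{\rm H}$ by vectors spanning $\mathcal U$. Given the past, $P_{\mathcal U}^\perp\mathbf HP_{\mathcal V}^\perp$ is distributed as the same projection of an independent copy of $\mathbf H$.

We argue by induction on the operations. Entrywise functions preserve Wasserstein-2 convergence. They also preserve perturbations of size $o(\sqrt K)$ of a convergent family. Products preserve such perturbations too, since $\|\mathbf H\|$ is bounded w.h.p.

Consider a product $\mathbf H\mathbf v$; the other case is symmetric. Let $\bar{\mathcal V}$ and $\bar{\mathcal U}$ be the spans of the variables multiplied so far. If $V\in\bar{\mathcal V}$, we replace $\mathbf H\mathbf v$ by the corresponding combination of earlier products, at a cost of $o(\sqrt K)$. We may thus assume that the Gram matrices of the multiplied vectors have invertible limits. By linearity, we may also assume $\mathbf v\perp\mathcal V$.

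Every transmit-side variable so far is a function of $S$, $X_0$, and $\mathsf B\bar{\mathcal U}$. Hence $\mathsf B^\dagger$ maps it into $\bar{\mathcal U}$. Likewise, $\mathsf A^\dagger$ maps every receive-side variable into $\bar{\mathcal V}$. Together with (4), this proves the last claim of the lemma.

Up to $o(\sqrt K)$, the vector $P_{\mathcal U}^\perp\mathbf H\mathbf v$ is an independent Gaussian vector with variance $\beta\|V\|^2$ per entry. This matches $\sqrt\beta\,\mathsf AV$. The vector $P_{\mathcal U}\mathbf H\mathbf v$ is determined by its inner products with the earlier vectors $\mathbf u$, and
$$M^{-1}\langle\mathbf H^{\rm H}\mathbf u,\mathbf v\rangle\ \to\ \beta\langle\mathsf BU+\beta^{-1/2}\mathsf A^\dagger U,V\rangle=\langle U,\beta\mathsf B^\dagger V\rangle .$$
This matches $\beta\mathsf B^\dagger V$. ∎

## Appendix C: Proof of Lemma 3

The error $E$ is a function of $S$ and $\mathsf BR$, and $\langle\mathsf BR,E\rangle=\langle Z-S,E\rangle=-\Psi(\sigma^2)$. Hence $\beta\mathsf B^\dagger E=-bR$. Substituting (4) into (2) gives $R^+=N+\sqrt\beta\mathsf AE$ and $Z^+=\mathsf F(Z)+\mathsf BR^++E=S+\mathsf BR^+$. This proves part 1.

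Let $(Z,R)$ and $(Z',R')$ be consistent with $R'-R\perp R$. Then $Z'-Z$ is independent of $(S,Z)$, so $E$ is orthogonal to every function of $(Z,Z')$. In particular $E'-E\perp E$. By part 1, the relation $R'-R\perp R$ therefore persists when both pairs take a step.

For LAMA, $R_1-R_k\perp R_k$ holds for all $k$, because the error of a posterior mean is orthogonal to functions of the observation. Hence $\|R_j-R_k\|^2=\sigma_j^2-\sigma_k^2$ for $j\le k$. The variances decrease to $\sigma^2_{\rm L}$, so the sequence is Cauchy. This proves part 2.

For the reference iteration, $R_1^\circ=N$, and $R-N\perp N$ for every $R$ produced by a step. This gives the identity in part 3. The reference variances increase to $\sigma_{\rm IO}^2$, so that sequence is Cauchy as well. ∎

## Appendix D: Proof of Lemma 4

Here $\sigma^2=\sigma_{\rm L}^2$, $Z=S+\mathsf BR$, and $R=N+\sqrt\beta\mathsf AE$. Define $\mathsf C=\sqrt\beta\,\mathsf B\mathsf A$ and the real-linear operator $\mathsf TV=-J[\mathsf CV]$.

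*Step 1: Identities.* If $U\perp R$, then $\mathsf BU$ is a circular Gaussian variable independent of $(S,Z)$. By (1),
$$\beta\mathsf B^\dagger J[\mathsf BU]=bU,\qquad \beta\mathsf B^\dagger J[J[\mathsf BU]]=\lambda U\qquad(U\perp R).\tag{8}$$
The operator $\mathsf B^\dagger$ maps any function of $(S,Z)$ to a multiple of $R$. So for every $U$,
$$P_R^\perp\,\beta\mathsf B^\dagger J[\mathsf BU]=bP_R^\perp U.\tag{9}$$

We have $\langle R,\mathsf AV\rangle=\sqrt\beta\langle E,V\rangle$. If $V\perp E$, then $\mathsf CV$ is therefore independent of $(S,Z,X_0,\mathsf CE)$, and $\mathsf TV$ has zero conditional mean given these variables. By (8), $\operatorname{Re}\langle\mathsf TV,\mathsf TV'\rangle=\lambda\operatorname{Re}\langle V,V'\rangle$ for $V,V'\perp E$. This has the following consequence.

**(O)** If $V\perp E$ is a function of $(S,Z,X_0)$, then $V,\mathsf TV,\mathsf T^2V,\dots$ are orthogonal to $E$. They are pairwise orthogonal for $\operatorname{Re}\langle\cdot,\cdot\rangle$, and their norms are at most $\|V\|$.

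The conditional mean of $\mathsf CE$ given $(S,Z)$ is $\beta\|E\|^2(Z-S)/\sigma^2$. Also, $\langle E,J[Z-S]\rangle=-\langle E,J[E]\rangle=-\sigma^2\Psi'(\sigma^2)$. Hence $\langle E,\mathsf TE\rangle=\lambda\|E\|^2$. Splitting $V$ into a multiple of $E$ and its complement gives
$$\langle E,\mathsf TV\rangle=\lambda\alpha,\qquad\|\mathsf TV\|^2\le\|V\|^2+C\alpha^2\qquad\text{whenever }\alpha=\langle E,V\rangle\text{ is real}.\tag{10}$$

*Step 2: The seed.* Let $W_0=\kappa E-J[E]$ with $\kappa=\langle E,J[E]\rangle/\|E\|^2>0$. Then $W_0\perp E$. The number $\langle E,J[J[E]]\rangle=\mathbb E[\mathsf G^3+3\mathsf G|\tilde{\mathsf G}|^2]/\sigma^4$ is real, so the symmetry of $J$ gives
$$-\langle E,J[W_0]\rangle=\|W_0\|^2.\tag{11}$$

If $W_0=0$, then $\mathsf G^2+|\tilde{\mathsf G}|^2=\kappa\sigma^2\mathsf G$ for all $z$. Since $|\tilde{\mathsf G}|\le\mathsf G$, this forces $\mathsf G\ge\kappa\sigma^2/2$ everywhere. That is false, because the posterior concentrates on one point as $z\to\infty$ in a generic direction. By continuity in $\sigma^2$, we conclude that $c\le\|W_0\|\le C$.

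Set $W_i=\mathsf T^iW_0$ and
$$\varepsilon=\frac{\sigma^2}{\beta\|W_0\|^2L^2},\qquad W=\varepsilon\sum_{i=0}^{L-1}W_i .$$
By (O), $\|W\|^2\le CL^{-3}$.

*Step 3: Solving the recursion.* Put $D_0=X_0+W$, and $D_t=\varepsilon\lambda^t\sum_{0\le i<L-t}W_i$ for $t\ge1$. Thus $D_t=0$ for $t\ge L$. Define
$$V_0=0,\qquad V_{t+1}=\mathsf TV_t-J[D_t]+D_{t+1}.$$
The variables $J[X_0]$, $D_{t+1}$, and $J[W_i]$ for $i\ge1$ are orthogonal to $E$. By (10) and (11), the numbers $\alpha_t=\langle E,V_t\rangle$ are real and satisfy
$$\alpha_{t+1}=\lambda\alpha_t+\varepsilon\|W_0\|^2\lambda^t\,\mathbb 1\{t<L\}.$$
Hence $\beta\alpha_t=\sigma^2\omega_t$.

We claim that the variables of (5) are
$$\rho_t=\sqrt\beta\,\mathsf AV_t,\qquad \zeta_t=\mathsf B\rho_t+D_t.\tag{12}$$
This holds for $t=0$. Assume that it holds for $t$, so that $V_{t+1}=-J[\zeta_t]+D_{t+1}$. By (8), $-\beta\mathsf B^\dagger J[W_i]=\lambda\sqrt\beta\mathsf AW_{i-1}$ for $i\ge1$. Moreover, $\mathsf B^\dagger J[W_0]$ is a multiple of $R$, and $\mathsf B^\dagger J[X_0]=0$. With (4) and (9), the first term of $\rho_{t+1}$ in (5) becomes
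$$P_R^\perp\big(-\sqrt\beta\mathsf AJ[\zeta_t]-\beta\mathsf B^\dagger J[D_t]\big)=P_R^\perp\sqrt\beta\,\mathsf AV_{t+1}.$$
The component of $\sqrt\beta\mathsf AV_{t+1}$ along $R$ is $(\beta\alpha_{t+1}/\sigma^2)R=\omega_{t+1}R$. This is exactly the term added in (5), so $\rho_{t+1}=\sqrt\beta\mathsf AV_{t+1}$. Finally, (4) gives
$$\zeta_{t+1}=J[\zeta_t]+\mathsf B\rho_{t+1}+V_{t+1}=\mathsf B\rho_{t+1}+D_{t+1}.$$
This proves (12). Since $D_t=0$ for $t\ge L$, the pair $(Z',R')$ is consistent.

*Step 4: The gain.* For $t\ge1$, write $V_t=V_t'+V_t''$ with $V_t'=-\mathsf T^{t-1}J[X_0]$. By (O), $\|\sum_{t=L}^{2L-1}V_t'\|\le C\sqrt L$.

The other part starts at $V''_0=0$ and has $\langle E,V''_t\rangle=\alpha_t\le C/L$. Its forcing terms have norm at most $C\varepsilon\sqrt L$. By (10),
$$\|V_{t+1}''\|\le(\|V_t''\|^2+CL^{-2})^{1/2}+CL^{-3/2}.$$
By induction, $\|V''_t\|\le C\sqrt t/L+CtL^{-3/2}\le CL^{-1/2}$ for $t\le2L$.

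Thus $\rho=\sum_{t=L}^{2L-1}\rho_t$ satisfies $\|\rho\|^2\le C_2L$, where $C_2$ does not depend on $c_1$. If $c_1$ is small, (3) gives
$$\langle R,\rho\rangle=\sigma^2\sum_{t=L}^{2L-1}\omega_t\ge\sigma^2\lambda^{2L}\ge\sigma^2/2 .$$
With $c_2=\sigma_\star^2/(2C_2)$, we obtain
$$\|R'\|^2=\|R-\theta\rho\|^2\le\sigma^2-\theta\sigma^2+\theta^2C_2L\le\sigma^2-\frac{c_2\sigma^2}{2L}.$$
By (3), this is below $\sigma_{\rm U}^2$ once $c_1$ is small enough. Finally, $R'\ne0$ for small $\delta$, because $\|\theta\rho\|\le CL^{-1/2}$. ∎

## Appendix E: Proof of Lemma 5

By Lemmas 3 and 4, the variances in Step 4 of the trial converge to $\sigma_{\rm IO}^2$. For large $j$ and then large $n'$, the $L^2$ versions of both claims therefore hold with $\epsilon/2$. The second claim uses Lemma 3(3).

Now replace the fixed point by the $n$th LAMA iterate, and define $W$ from this iterate by the same formulas. All operations involved are continuous in $L^2$. For large $n$, both claims still hold with strict inequality, and still $\|W\|^2\le CL^{-3}$. By Lemma 2, $W$ is the variable of a program vector $\mathbf w$ that depends only on $(\mathbf H,\mathbf s,\mathbf n)$. The trial with seed $\mathbf x_0+\mathbf w$ thus succeeds w.h.p.

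At this seed, the density of $\mathcal{CN}(\mathbf w,\mathbf I)$ with respect to $\mathcal{CN}(\mathbf 0,\mathbf I)$ is $\exp(\|\mathbf w\|^2+2\operatorname{Re}\langle\mathbf w,\mathbf x_0\rangle)$. This is at most $\exp(2CK/L^3)$ w.h.p.

So, w.h.p. over the instance, success and this density bound hold together with conditional probability at least $1/2$. On such instances, an unshifted seed succeeds with probability at least $\frac12\exp(-2CK/L^3)$. ∎

## Appendix F: Proof of Lemma 6

Here $\sigma^2=\sigma_{\rm IO}^2$, so both $b=1-N_0/\sigma^2$ and $\lambda$ are bounded away from one. Drop the index $j$ and put $\mathbf s^\circ=\mathsf F(\mathbf z^\circ)$. By Lemmas 2 and 3, w.h.p.,
$$\|\mathbf y-\mathbf H\mathbf s^\circ-(1-b)\mathbf r^\circ\|+\|\mathbf z^\circ-\mathbf s^\circ-\mathbf H^{\rm H}\mathbf r^\circ\|\le\epsilon_j\sqrt K,\qquad\epsilon_j\to0.\tag{13}$$
Let $J$ be the derivative at $\mathbf z^\circ$, let $Q=P^\perp_{\mathbf r^\circ}$, and set
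$$\hat{\mathbf r}=\frac{\mathbf r^\circ}{\|\mathbf r^\circ\|},\qquad \mathbf e=\frac{\mathbf s-\mathbf s^\circ}{\|\mathbf r^\circ\|},\qquad \mathbf f=\frac{\mathbf z^\circ-\mathbf s^\circ}{\|\mathbf r^\circ\|}.$$
Fix one detector. Write $\boldsymbol\rho^t=\mathbf r^t-\mathbf r^\circ$ and $\boldsymbol\zeta^t=\mathbf z^t-\mathbf z^\circ$. Let $\mathbf v^t=\mathbf s^\circ-\mathsf F(\mathbf z^t)=-J^t[\boldsymbol\zeta^t]$, where $J^t$ is the derivative averaged along the segment from $\mathbf z^\circ$ to $\mathbf z^t$.

*Step 1: A finite version of (4).* Condition on $\mathbf s$ and $\mathbf n$. List the products in this order: $\mathbf H\mathbf s$, those of the reference iteration (treated as in Appendix B), those of the detector, those of polishing, and finally all $\mathbf H\mathbf v^t$ and $\mathbf H^{\rm H}Q\boldsymbol\rho^t$. Orthonormalize the multiplied vectors on each side. This gives $\mathbf v_i$ spanning $\mathcal V$ and $\mathbf u_i$ spanning $\mathcal U$.

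By the conditioning fact, there are standard Gaussian vectors $\mathbf h_i$ and $\mathbf g_i$, each independent of its past, with the following property. Off the span of the earlier $\mathbf u$'s, $\sqrt M\mathbf H\mathbf v_i$ agrees with $\mathbf h_i$. Off the span of the earlier $\mathbf v$'s, $\sqrt M\mathbf H^{\rm H}\mathbf u_i$ agrees with $\mathbf g_i$. Put
$$\mathbf A=M^{-1/2}\sum_i\mathbf h_i\mathbf v_i^{\rm H},\qquad\mathbf B=M^{-1/2}\sum_i\mathbf g_i\mathbf u_i^{\rm H}.$$

Fix a small $\eta>0$, and write $\approx$ for agreement within $\eta$ in norm. We claim the following for large $j$.

- **(a)** $\mathbf H\approx\mathbf A+\mathbf B^{\rm H}$ on $\mathcal V$, and $\mathbf H^{\rm H}\approx\mathbf A^{\rm H}+\mathbf B$ on $\mathcal U$.
- **(b)** $\mathbf A^{\rm H}\mathbf A\approx P_{\mathcal V}$, $\ \mathbf A^{\rm H}\hat{\mathbf r}\approx\mathbf e$, and $\|\mathbf B\|\le C$.
- **(c)** $Q\mathbf B^{\rm H}J\mathbf BQ\approx bQ$ on $\mathcal U$, and $\|J\mathbf BQ\|\le\sqrt\lambda+\eta$.
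- **(d)** For $|\kappa|=1$, each of $Q\mathbf B^{\rm H}J[\kappa\mathbf e]$, $\ Q\mathbf B^{\rm H}J[\kappa\mathbf f]$, and $\langle\mathbf e,J[\kappa\mathbf f]\rangle$ is $\approx0$. Also, $|\langle\mathbf e,J[\kappa\mathbf e]\rangle|\le\lambda+\eta$.
- **(e)** There is $\nu'=\nu'(\eta)>0$ such that, if $\|\boldsymbol\zeta^t\|\le\nu'\sqrt K$, then $(J^t-J)\mathbf B$, $\ (J^t-J)[\kappa\mathbf e]$, and $(J^t-J)[\kappa\mathbf f]$ are $\approx0$.

The differences in (a) are $M^{-1/2}$ times matrices of bounded size. Their entries are inner products of a new Gaussian vector with earlier orthonormal vectors, so they are independent standard Gaussians.

Claims (b)–(d) concern empirical averages of products of two vectors, weighted by bounded functions of $\mathbf z^\circ$. Averages that involve only reference vectors converge by Lemma 2, whose proof identifies $\mathbf h_i,\mathbf g_i$ with $\mathsf AV_i,\mathsf BU_i$. Their limits are as claimed, up to errors that vanish as $j\to\infty$. This follows from Lemma 3(1), from (1) and (8), and from $\mathbb E[E\mid Z]=0$. This convergence is a single event shared by all detectors.

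Given the reference iteration, the other averages are sums of independent subexponential terms with the claimed means. Bernstein's inequality and a net of bounded size apply to them.

For (e), the entrywise map $J^t-J$ is bounded. It is small outside a set of coordinates whose fraction tends to zero with $\nu'$. On every such set, $\mathbf e$, $\mathbf f$, and the rows of $\mathbf B$ have small norm. For reference vectors this holds because their limits have Gaussian tails. For the later $\mathbf g_i$ it follows from the Gaussian operator-norm bound and a union bound over the sets.

So, on one event of probability $1-o(1)$, claims (a)–(e) fail for a given detector with probability at most $e^{-2cK}$. The constant $c$ depends on $\eta$ but not on the number of products. The claims therefore hold w.h.p. for $e^{cK}$ detectors at once.

*Step 2: Contraction.* Drop the index $t$ and write
$$\boldsymbol\rho=\kappa\hat{\mathbf r}+\boldsymbol\rho_\perp,\qquad \boldsymbol\zeta=\kappa\mathbf f+\mathbf B\boldsymbol\rho_\perp+\alpha\mathbf e+\mathbf d,\qquad \boldsymbol\rho_\perp\perp\hat{\mathbf r},\quad\mathbf d\perp\mathbf e .$$
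Initially $\|\boldsymbol\rho\|+\|\boldsymbol\zeta\|\le C(\nu+\epsilon_j)\sqrt K$. Hence $P_{\mathbf r^0}\approx P_{\mathbf r^\circ}$ for small $\nu$. By (13), $\mathbf H^{\rm H}\hat{\mathbf r}\approx\mathbf f$.

While $\|\boldsymbol\zeta\|\le\nu'\sqrt K$, all relations below hold up to errors of size $C\eta(\|\boldsymbol\rho\|+\|\boldsymbol\zeta\|)+C\epsilon_j\sqrt K$. From (6) and (a)–(e),
$$\begin{aligned}\boldsymbol\rho_\perp^+&=Q(\mathbf H\mathbf v+b\boldsymbol\rho_\perp)=Q\mathbf A\mathbf v-Q\mathbf B^{\rm H}J[\mathbf d],\\ \kappa^+&=\kappa+\mu\big(\langle\mathbf f,\mathbf v\rangle-(1-b)\kappa\big),\\ \alpha^+\mathbf e+\mathbf d^+&=\mathbf A^{\rm H}\boldsymbol\rho_\perp^+-\mathbf v=-\langle\mathbf e,\mathbf v\rangle\mathbf e-\mathbf A^{\rm H}Q\mathbf B^{\rm H}J[\mathbf d].\end{aligned}$$
Since $J$ is symmetric, (c) bounds $Q\mathbf B^{\rm H}J$, and (d) gives $\langle\mathbf e,J[\mathbf B\boldsymbol\rho_\perp]\rangle=\langle\mathbf f,J[\mathbf B\boldsymbol\rho_\perp]\rangle=0$.

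The map $\kappa\mapsto\langle\mathbf f,J[\kappa\mathbf f]\rangle$ is symmetric and positive semidefinite on $\mathbb R^2$, with norm at most a constant $C_3$. Take $\mu=1/(1+C_3)$. Then
$$\begin{aligned}\|\mathbf d^+\|&\le\sqrt\lambda\,\|\mathbf d\|,\\ |\alpha^+|&\le\lambda|\alpha|+C\|\mathbf d\|,\\ |\kappa^+|&\le(1-\mu(1-b))|\kappa|+C(|\alpha|+\|\mathbf d\|),\\ \|\boldsymbol\rho_\perp^+\|&\le\sqrt\lambda\,\|\boldsymbol\rho_\perp\|+C(|\kappa|+|\alpha|+\|\mathbf d\|).\end{aligned}$$

This system is triangular, with diagonal entries below one. A fixed weighted sum of the four quantities therefore contracts, and this sum is equivalent to $\|\boldsymbol\rho\|+\|\boldsymbol\zeta\|$. For small $\eta$, it still contracts with a factor $q<1$ when the errors are included.

For small $\nu$ and large $j$, the condition $\|\boldsymbol\zeta^t\|\le\nu'\sqrt K$ persists by induction. Hence $\|\boldsymbol\zeta^k\|\le C(q^k+\epsilon_j)\sqrt K$. ∎

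## Appendix G: Proof of Lemma 7

We condition on the internal randomness of the detectors. Constants may depend on $\Gamma$.

*Step 1: Normal form.* We simulate each detector in rounds, maintaining spaces $\mathcal V_t\subset\mathbb C^K$ and $\mathcal U_t=\operatorname{span}(\mathbf u_1,\dots,\mathbf u_t)$. Round 1 has $\mathcal V_1=\{0\}$ and $\mathbf u_1=\mathbf y/\|\mathbf y\|$. A later round is of one of two kinds.

- It adds a unit vector $\mathbf v_t\perp\mathcal V_{t-1}$ to $\mathcal V_{t-1}$, observes $\mathbf q_t=\sqrt MP^\perp_{\mathcal U_{t-1}}\mathbf H\mathbf v_t$, and sets $\mathbf u_t=\mathbf q_t/\|\mathbf q_t\|$.
- It keeps $\mathcal V_t=\mathcal V_{t-1}$ and chooses any unit vector $\mathbf u_t\perp\mathcal U_{t-1}$.

Every round ends by observing $\mathbf H^{\rm H}\mathbf u_t$. Each product of the detector takes at most one round. A last round puts its output into $\mathcal V_t$. Throughout, $\mathcal U_t$ contains $\mathbf y$ and $\mathbf H\mathcal V_t$.

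Let $\tilde{\mathbf H}=[\sqrt M\mathbf H,\ \mathbf n/\sqrt{N_{0,K}}]$ and $\mathbf x=(\mathbf s/\sqrt M,\sqrt{N_{0,K}})$. Then $\tilde{\mathbf H}$ is standard Gaussian and $\mathbf y=\tilde{\mathbf H}\mathbf x$. Define $\gamma_0=0$ and
$$\mathbf e_t=P^\perp_{\mathcal V_t}\mathbf x,\qquad \gamma_t^{-1}=\|\mathbf e_t\|^2=N_{0,K}+\frac{\|P_{\mathcal V_t}^\perp\mathbf s\|^2}{M},\qquad a_t=\frac{\gamma_t\langle\tilde{\mathbf H}\mathbf e_t,\mathbf u_t\rangle}{\sqrt M}.$$

Given $\mathbf s$, apply the conditioning fact to $\tilde{\mathbf H}$, with $\mathbf x$ as the first multiplied vector. We have $\mathbf y\sim\mathcal{CN}(\mathbf 0,\mathbf I/\gamma_1)$. Since $\tilde{\mathbf H}\mathbf e_{t-1}\in\mathcal U_{t-1}$, only the part of $\mathbf v_t$ orthogonal to $\mathbf e_{t-1}$ contributes to $\mathbf q_t$. So $\mathbf q_t$ is centered Gaussian on $\mathcal U_{t-1}^\perp$ with variance $\gamma_{t-1}/\gamma_t$.

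The new part of $\sqrt M\mathbf H^{\rm H}\mathbf u_t$ is $P^\perp_{\mathcal V_t}\boldsymbol\xi_t$, where
$$\boldsymbol\xi_t=a_t\mathbf s+\big[\mathbf g_t-\gamma_t\langle\mathbf e_t,\mathbf g_t\rangle\mathbf e_t\big]_{1:K}\tag{14}$$
and $\mathbf g_t\sim\mathcal{CN}(\mathbf 0,\mathbf I_{K+1})$ is independent of the past.

In a round of the first kind, $|a_t|=\gamma_t|\langle\mathbf v_t,\mathbf x\rangle|\,\|\mathbf q_t\|/\sqrt M$ and $|\langle\mathbf v_t,\mathbf x\rangle|^2=\gamma_{t-1}^{-1}-\gamma_t^{-1}$. In a round of the second kind, $a_t=0$. In all rounds, including the first,
$$|a_t|^2=(\gamma_t-\gamma_{t-1})\chi_t,\tag{15}$$
where $M\chi_t$ is Gamma distributed with shape $M-t+1$.

*Step 2: A Brownian motion.* Put $\tau_t=\sum_{i\le t}|a_i|^2$ and $\mathbf Y_t=\sum_{i\le t}a_i^*\boldsymbol\xi_i$. The coefficient $a_t$ is determined before $\mathbf g_t$ is drawn. Interpolating by Brownian bridges therefore gives a standard complex Brownian motion $\mathcal B$ in $\mathbb C^K$, independent of $\mathbf s$, with
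$$\mathbf Y_t=\tau_t\mathbf s+\mathcal B(\tau_t)-\mathbf c_t,\qquad\|\mathbf c_t-\mathbf c_{t'}\|^2\le(\tau_t-\tau_{t'})\sum_i|\kappa_i|^2\quad(t'\le t).\tag{16}$$
Here $\mathbf c_t$ collects the rank-one terms of (14), and the $\kappa_i=\langle\mathbf e_i,\mathbf g_i\rangle/\|\mathbf e_i\|$ are i.i.d. $\mathcal{CN}(0,1)$.

Let $\pi_a(Y,\tau)\propto p_a\exp(2\operatorname{Re}(a^*Y)-\tau|a|^2)$ be the posterior weights, and let $f=\sum_aa\pi_a$. These functions are bounded and Lipschitz in $(Y,\tau)$.

*Step 3: A change of measure.* We claim that, except with probability $e^{-3u^2K}$, for all $t$,
$$\|P^\perp_{\mathcal V_{t+1}}\mathbf s\|^2\ge\|\mathbf s-f(\mathbf Y_t,\tau_t)\|^2-Cu^2K,\tag{17}$$
and at the last round,
$$\mathrm{SER}\ge\frac1K\sum_\ell\big(1-\max_a\pi_a(Y_{t,\ell},\tau_t)\big)-Cu.\tag{18}$$

Let the transcript consist of $\mathbf y$, the $\mathbf q_t$, and the full vectors $\boldsymbol\xi_t$. Except with probability $e^{-K^2}$, all of $\mathbf y$, $\mathbf q_t$, and $\mathbf g_t$ have norm at most $K^2$. The parameters $1/\gamma_1$, $\gamma_{t-1}/\gamma_t$, and $a_t$ are then polynomially bounded, and the variances among them are at least $K^{-O(1)}$. Round these parameters to a sufficiently fine polynomial grid. There are $K^{O(T)}=e^{o(K)}$ rounded sequences.

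For each fixed rounded sequence, define a law $\mathbb Q$ that runs the same detector on different answers. Under $\mathbb Q$, the vectors $\mathbf y$ and $\mathbf q_t$ have the rounded variances, and $\boldsymbol\xi_t\sim\mathcal{CN}(\bar a_t\mathbf s,\mathbf I)$ with the rounded $\bar a_t$.

The covariance in (14) equals the identity except for one eigenvalue, which is $\gamma_tN_{0,K}\in[K^{-O(1)},1]$. Consider the event that the norm bounds hold and the parameters round to the given sequence. On it, each round contributes at most $K^{O(1)}$ to the ratio of the true density to the $\mathbb Q$-density. The total ratio is at most $e^{o(K)}$.

Under $\mathbb Q$, given the first $t$ rounds, the symbols are independent with weights $\pi_a(\bar Y_{t,\ell},\bar\tau_t)$. Here the bars indicate the use of $\bar a_i$ as weights. Write $\bar{\mathbf f}=f(\bar{\mathbf Y}_t,\bar\tau_t)$. The space $\mathcal W=\mathcal V_{t+1}+\operatorname{span}(\bar{\mathbf f})$ is determined by these rounds and has dimension $o(K)$.

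Hoeffding's inequality and a net give $\|P_{\mathcal W}(\mathbf s-\bar{\mathbf f})\|^2\le Cu^2K$, except with $\mathbb Q$-probability $e^{-4u^2K}$. Since $\|P^\perp_{\mathcal V_{t+1}}\mathbf s\|\ge\|P^\perp_{\mathcal W}(\mathbf s-\bar{\mathbf f})\|$, this gives (17) with bars. Hoeffding's inequality also gives (18) with bars. We now sum over rounds and rounded sequences, and remove the bars by the Lipschitz property. This proves the claim.

*Step 4: A common beginning.* Put $\psi(\tau)=\Psi(1/\tau)$, $\ \Delta=\tau_+-\tau_-$, and
$$\mathcal E(\tau)=\frac1K\|\mathbf s-f(\tau\mathbf s+\mathcal B(\tau),\tau)\|^2-\psi(\tau).$$

If $\tau_-=0$, set $t_0=0$. Otherwise, let every detector begin with the same $t_0$ rounds, with the same auxiliary Gaussian variables. These rounds simulate a fixed, large number of LAMA steps and put the LAMA estimate into $\mathcal V_{t_0}$. In both cases the following holds w.h.p.:
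$$\tau_-\le\tau_{t_0}=\gamma_{t_0}+o(1),\qquad\gamma_{t_0}\le\tau_+,\qquad\|\mathbf c_{t_0}\|=o(\sqrt K),\qquad\mathcal E(\tau_-)=o(1).\tag{19}$$

For $t_0=0$ this is the law of large numbers. For $t_0>0$, the bound $\gamma_{t_0}\le\tau_+$ follows from Step 5 in the case $t_0=0$, applied to the common rounds with a small $u$. The other statements follow from (15), (16), Lemmas 2 and 3, and $\tau_-<1/\sigma_{\rm L}^2$. The event (19) depends only on the common rounds, so it needs no union bound.

*Step 5: The barrier.* For a given detector, each of the following fails with probability at most $e^{-3u^2K}$:

- $\max_t\chi_t\le1+Cu$;
- $\sum_i|\kappa_i|^2\le Cu^2K$;
- $|\mathcal E(\tau)-\mathcal E(\tau_-)|\le Cu\sqrt\Delta$ for all $\tau\in[\tau_-,\tau_-+C\Delta]$.

The first two are Gamma tail bounds. For the third, at fixed $\tau$ the difference is an average of $K$ independent centered terms that are subgaussian with variance proxy $C\Delta$. We take a union bound over a grid of mesh $1/K$. Between grid points $\mathcal B$ moves by at most $K^{1/4}$, except with superexponentially small probability.

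Suppose $t\ge t_0$ and $\gamma_t\le\tau_+$. By (15), (16), and (19),
$$\tau_-\le\tau_t\le\tau_++Cu\Delta+o(1),\qquad\|\mathbf c_t\|\le(Cu\sqrt\Delta+o(1))\sqrt K .$$
The function $\psi$ is decreasing and Lipschitz. By (17) and then (7),
$$\gamma_{t+1}^{-1}\ge N_0+\beta\psi(\tau_+)-C(u\sqrt\Delta+u^2)-o(1)\ge1/\tau_+ .$$
By induction, $\gamma_t\le\tau_+$ in all rounds. The output lies in the last space $\mathcal V_t$, so $\mathcal D(\hat{\mathbf s})\ge1/\tau_+$.

The same grid argument, now with Hoeffding's inequality, shows that the average in (18) is at least $P_e(1/\tau_t)-Cu$. This is at least $P_e(1/\tau_+)-Cu$, since $P_e$ is increasing and locally Lipschitz on $(0,\infty)$.

On the event (19), each detector thus violates the conclusion with probability at most $e^{-2u^2K}$. A union bound finishes the proof. ∎

## Appendix H: Proof of Theorem 1

Choose $C_0$ larger than the constant of Lemma 5, and apply that lemma to the reduced system with accuracy $\epsilon'\le\delta$. W.h.p., some trial has $\mathcal D(\hat{\mathbf s})\le\sigma^2_{\rm IO}+C\delta$ if $N_0>0$, and $\mathcal D(\hat{\mathbf s})\le\epsilon'$ if $N_0=0$.

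Given $\mathbf s$, the trials are independent of the $m$ antennas set aside. The squared residual of an output on these antennas is $\mathcal D(\hat{\mathbf s})$ times a Gamma variable of shape $m$. Since $m\asymp\delta K$, a union bound shows that all these Gamma variables lie within a factor $1\pm C\delta^{1/4}$ of $m$. The selected output therefore minimizes $\mathcal D$ among the trials up to a factor $1+C\delta^{1/4}$.

If $N_0=0$, rounding gives $\mathrm{SER}\le C\epsilon'$, which proves the theorem in this case.

Let $N_0>0$, and fix a small constant $\nu_1>0$. For small $\delta$, the selected output has $\mathcal D(\hat{\mathbf s})\le\sigma_{\rm IO}^2+\nu_1$. For the analysis only, run equally many trials on the full system. By Lemma 5, one of their outputs $\hat{\mathbf s}'$ satisfies
$$\mathcal D(\hat{\mathbf s}')\le\sigma_{\rm IO}^2+\nu_1,\qquad\|\hat{\mathbf s}'-\mathsf F(\mathbf z_j^\circ,\sigma^2_{\rm IO})\|^2\le\nu_1K .$$

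The midpoints of all pairs of outputs, one from each list, are the outputs of at most $\exp(3C_0\delta^{3/2}K)$ detectors of bounded budget. Apply Lemma 7 with $\tau_-=0$ and $1/\tau_+=\sigma_{\rm IO}^2-\nu_1$. Here $g(1/\tau_+)\ge c\nu_1$, so (7) holds for some $u>0$ independent of $\delta$. For small $\delta$, every midpoint therefore has $\mathcal D\ge\sigma_{\rm IO}^2-\nu_1$. The parallelogram identity gives
$$\frac{\|\hat{\mathbf s}-\hat{\mathbf s}'\|^2}{4M}=\frac{\mathcal D(\hat{\mathbf s})+\mathcal D(\hat{\mathbf s}')}2-\mathcal D\Big(\frac{\hat{\mathbf s}+\hat{\mathbf s}'}2\Big)\le2\nu_1 .$$

If $\nu_1$ is small enough, $\hat{\mathbf s}$ is thus within $\nu\sqrt K$ of $\mathsf F(\mathbf z_j^\circ,\sigma^2_{\rm IO})$, where $\nu$ is the constant of Lemma 6. For small $\delta$, that lemma covers all trials at once. Hence $\|\mathbf z^k-\mathbf z_j^\circ\|/\sqrt K$ is as small as we wish when $j$ and $k$ are large.

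The empirical law of $(\mathbf s,\mathbf z^\circ_j)$ converges to that of the scalar channel, with a variance that tends to $\sigma_{\rm IO}^2$ as $j\to\infty$. The decision boundaries have probability zero under this channel. Therefore $\mathrm{SER}\le P_e(\sigma_{\rm IO}^2)+\epsilon$ w.h.p. None of the restrictions on $\delta$ involved $\epsilon$.

Each trial uses a bounded number of matrix-vector products, and only the best output so far has to be stored. This gives the stated complexity. ∎

## Appendix I: Proof of Theorem 2

Take $\tau_+=1/\sigma_\star^2$ and $\tau_-=1/\sigma_{\rm L}^2-\sqrt\delta$. Then $g(1/\tau_+)=\delta\,\Psi(\sigma_\star^2)$, and $\tau_+-\tau_-\le C\sqrt\delta$ by (3). With $u^2=c_0\delta^{3/2}$, the right side of (7) is at most $C\sqrt{c_0}\,\delta$. So (7) holds for a small constant $c_0$, and Lemma 7 gives the claim. ∎
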